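# When Do Signal and Noise Certify Generalization? The Worst-Case Test Error at a Given REF Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

REF Complexity (Teng et al., 2023) scores a learner by its training losses on true labels and on random labels. It comes in two versions: $\mathcal T^\alpha$, used in the theory, and $\mathcal T^\beta$, used in the experiments. We ask how large the test error can be when both are small, with no assumption on the data distribution and no bound on the predictions. For convex learners with the square loss, the worst-case classification error is $(2+o(1))(\sqrt{\mathcal T^\alpha}+\sqrt{\mathcal T^\beta})$. More generally, within a standard family of losses, REF Complexity certifies every convex learner if and only if the loss attains its minimum, and we then find the exact leading constants. Cross-entropy with label smoothing passes this test. Plain cross-entropy fails it: for logistic regression with nonnegative weights, both complexities can tend to zero while the test error tends to one. If the convex learner is symmetric under sign changes, cross-entropy instead gives a nearly linear certificate.

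## 1. Introduction

Judging generalization without a validation set requires evidence from the training process. Teng et al. (2023) collect such evidence by training twice, on the true labels and on random labels. Their REF Complexity is small when the first run succeeds and the second fails, and it tracks test accuracy closely on CIFAR-10 and CIFAR-100.

It is not clear why the second run should say anything about the first. The two runs end at different predictors, and a model that has picked up a signal may be able to memorize in ways that it cannot on pure noise. The general theorems of Teng et al. assume a link between the runs, through conditions on population risks (their Assumptions 4.1 and 4.2). A user who sees two training losses cannot check these conditions. This raises a question: *given only the value of REF Complexity, what is the largest possible test error?*

Table 1 gives the answer for binary classification. It depends on the loss as much as on the model.

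*Table 1.* Worst-case test error for large samples, given $\mathcal T^\alpha\le\alpha$ and $\mathcal T^\beta\le\beta$, as $\alpha,\beta\to0$. The constants are explicit, and $K_\alpha=K_\beta=2$ for the square loss.

| Learner | Square loss, label smoothing | Cross-entropy |
|---|---|---|
| Convex and symmetric | $\Theta(\alpha+\sqrt\beta)$ | $\alpha+\beta$, up to logarithms |
| Convex | $(1+o(1))(K_\alpha\sqrt\alpha+K_\beta\sqrt\beta)$ | $1$ |
| Closed under scaling, not convex | $1$ | $1$ |

The contributions are the following.

1. We prove a finite-sample, distribution-free certificate from the two training losses alone. It covers every convex penalty, and both leading constants are optimal. A bound of the same order holds for early-stopped projected gradient descent.
2. We characterize the losses that admit such a certificate.
3. We show that symmetry restores the certificate for cross-entropy, at a rate that is tight up to logarithms.

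## 2. Related Work

**Random-label tests.** Zhang et al. (2021) popularized training on random labels as a probe of capacity. Garg et al. (2021) obtain guarantees by adding randomly labeled fresh inputs to the training set. Gastpar et al. (2024) show that generalization bounds cannot be uniformly tight in overparameterized settings. We fix one measure and compute the best bound that it supports.

**Rademacher complexity.** Bounding test error by a class's correlation with random signs is classical (Bartlett et al., 2002). For the square loss, the fit to random labels is an offset Rademacher complexity. The bounds of Liang et al. (2015) and Kanade et al. (2022) in terms of that quantity require boundedness or lower isometry, and those of Mendelson (2015) require a small-ball condition. The fast rates of Srebro et al. (2010) use a worst-case Rademacher complexity, which can be infinite when the fit to noise is tiny. For uniformly bounded classes, a bound of the shape of Theorem 4.1 follows from standard symmetrization and contraction. The removal of all such conditions, the matching lower bounds and the dependence on the loss are, to our knowledge, new.

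**Certificates from refitting.** Wainwright (2025) bounds fixed-design excess risk by refitting on randomized residuals. Hu & Simchi-Levi (2026) reach random design under Fourier-decay and density assumptions. These methods choose a perturbation scale and inspect the refitted predictor. Our target is classification error, and we use only two loss values.

**Techniques.** Lemma A.3 is a lower-tail relative of the contraction principle (Ledoux & Talagrand, 1991), suggested by the proof of Pajor's lemma (Pajor, 1985). Lemma D.1 adapts a classical use of the Borsuk–Ulam theorem to pass from projections to sections; see Vershynin (2006), and Chornomaz et al. (2024) for a use in learning theory. Lemma D.2 is due to Alon et al. (2021).

## 3. Preliminaries

### 3.1. Basic Notations

**Data Distribution.** The sample $\mathcal D=\{(x_i,y_i)\}_{i\in[n]}$ is drawn i.i.d. from an arbitrary distribution on $\mathcal X\times\{\pm1\}$. The noise dataset is $\mathcal D_{\rm noi}=\{(x_i,\epsilon_i)\}_{i\in[n]}$, with independent uniform signs $\epsilon_i$. The test error of $f:\mathcal X\to\mathbb R$ is ${\rm err}(f)=\mathbb P(yf(x)\le0)$. All suprema and selections are assumed measurable.

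**Loss.** The training loss is $\mathcal L_n(f;\mathcal D)=\frac1n\sum_i\ell(y_if(x_i))$, where

$$\ell(u)=1-au+H(u),\qquad a>0,\qquad \inf\ell=0,$$

and $H$ is even and $C^2$, with $H(0)=0$ and $0<H''\le M$. These are smooth, strictly convex losses of the linear-odd type (Patrini et al., 2016). We call $\ell$ *coercive* if it has a minimizer $m$, which is then positive. Otherwise $\ell$ is decreasing, and we call it *monotone*.

The square loss $(1-u)^2$ is coercive. So is cross-entropy with label smoothing, after subtracting its minimum and rescaling. Cross-entropy $\log_2(1+e^{-u})$ is monotone. Constants $c,C$ depend only on $\ell$ and on any subscripts.

**Algorithm.** A *convex learner* $\mathcal A$ returns a minimizer of $\mathcal L_n(f;\mathcal D)+\Omega(f)$. The penalty $\Omega$ is convex, takes values in $[0,\infty]$, and satisfies $\Omega(0)=0$. It may depend on $n$ but not on the sample. Minimizers are assumed to exist, and ties are broken arbitrarily. The learner is *symmetric* if $\Omega(-f)=\Omega(f)$. Convex learners include kernel methods, the Lasso and shape-constrained regression.

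### 3.2. REF Complexity

As in Algorithm 1 of Teng et al., the observed labels serve as the signal and uniform labels as the noise. The initial predictor $0$ has loss $1$. Define the remaining signal loss and the fit to noise by

$$L=\mathcal L_n(\mathcal A(\mathcal D);\mathcal D),\qquad \nu=1-\mathbb E_\epsilon\,\mathcal L_n(\mathcal A(\mathcal D_{\rm noi});\mathcal D_{\rm noi}).$$

Both lie in $[0,1]$. The two versions of REF Complexity become

$$\mathcal T^\alpha=\frac{\nu}{1-L}\ge\nu,\qquad \mathcal T^\beta=\frac{L}{1-\nu}\ge L,$$

where a zero denominator gives $+\infty$.

**Definition 3.1** (Worst-case error). For $\alpha,\beta>0$, let $\Gamma(\alpha,\beta)$ be the supremum of all $p$ for which some sequence of distributions and convex learners, indexed by $n$, satisfies

$$\limsup_{n\to\infty}\mathbb P\big(\mathcal T^\alpha\le\alpha,\ \mathcal T^\beta\le\beta,\ {\rm err}(\mathcal A(\mathcal D))\ge p\big)>0.$$

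Define $\Gamma_{\rm sym}$ in the same way for symmetric convex learners.

## 4. Certifying Generalization via REF Complexity

We treat coercive losses in Section 4.1, gradient descent in Section 4.2, and cross-entropy in Section 4.3.

### 4.1. Convex Learners under Coercive Losses

**Settings.** Let $\ell$ be coercive, and put

$$K_\alpha=\frac2a\sqrt{2\ell''(0)},\qquad K_\beta=\frac2a\sqrt{2\ell''(m)}.$$

**Theorem 4.1** (Convex, coercive). *Fix a distribution, a convex learner, and $\tau,\delta\in(0,1)$. With probability at least $1-\delta$,*

$${\rm err}(\mathcal A(\mathcal D))\le(1+\tau)\big(K_\alpha\sqrt\nu+K_\beta\sqrt L\big)+C_\tau\Big(\nu+L+\frac{\log(1/\delta)}n\Big).$$

*If the learner is symmetric, the term $K_\alpha\sqrt\nu$ can be deleted.*

The bound remains true with $(\mathcal T^\alpha,\mathcal T^\beta)$ in place of $(\nu,L)$. Evaluating it requires no knowledge of $\Omega$.

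**Theorem 4.2** (Sharpness). *As $\alpha,\beta\to0$, at any relative rate,*

$$\Gamma(\alpha,\beta)=(1+o(1))\big(K_\alpha\sqrt\alpha+K_\beta\sqrt\beta\big),\qquad \Gamma_{\rm sym}(\alpha,\beta)=\Theta(\alpha+\sqrt\beta).$$

**About the two terms.** The lower bounds have noiseless labels and no training mistakes, so their error is entirely a generalization gap. Hence neither version of REF Complexity can replace the other. The first term arises when the capacity to memorize grows with the amplitude of the fitted signal. Random labels use that capacity only at a quadratic cost in loss. The second term arises when one penalty pays for both signal and memorization. Random labels alone do not justify the payment.

The proof of Theorem 4.1 has three steps. First, optimality in the noise run gives a linear inequality that holds for every predictor, however large. It controls an unweighted Rademacher supremum, but only on an event of probability about $e^{-Cn\nu}$. Second, a contraction principle for negative exponential moments transfers this rare event to random train–test splits of the sample. Third, a splitting lemma shows that exponentially rare good splits are enough to bound the test error. The details are in Appendices A and B.

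### 4.2. Projected GD under Coercive Losses

**Settings.** Let $f_\theta(x)=\langle\theta,x\rangle$ on a Euclidean space, and let $\Theta\ni0$ be closed and convex. The algorithm $\mathcal A_t$ takes $t\ge1$ steps of gradient descent from $0$ with stepsize $\eta$, projecting onto $\Theta$. Define $L$ and $\nu$ from $\mathcal A_t$, and let $\hat\Sigma=\frac1n\sum_ix_ix_i^\top$.

**Corollary 4.3** (Early stopping). *Let $\ell$ be coercive and fix $\Theta,\eta,t$. With probability at least $1-\delta$, if $\eta M\|\hat\Sigma\|\le1$, then*

$${\rm err}(\mathcal A_t(\mathcal D))\le C\Big(\sqrt{\mathcal T^\alpha}+\sqrt{\mathcal T^\beta}+\frac{\log(2/\delta)}n\Big).$$

The constant does not depend on the dimension, the constraint or the training time. The proof is in Appendix C.

### 4.3. Symmetric Learners under Cross-Entropy

**Theorem 4.4** (Symmetric, cross-entropy). *Let $\ell$ be cross-entropy, and fix a distribution and a symmetric convex learner. Put $\Lambda=\min\{1,\nu+L+\log(2/\delta)/n\}$. With probability at least $1-\delta$,*

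$${\rm err}(\mathcal A(\mathcal D))\le C\Lambda\log^4(e/\Lambda).$$

*Conversely, $\Gamma_{\rm sym}(\alpha,\beta)\ge c(\alpha+\beta)$ for small $\alpha,\beta$.*

A class might shatter part of the sample only with functions that are huge on the rest, and such functions do not help to fit random labels. Symmetry and convexity allow a topological argument showing that the class must then fit noise anyway. The proof is in Appendix D.

## 5. Counterexamples

### 5.1. Monotone Losses

**Theorem 5.1** (No certificate). *Let $\ell$ be monotone. There are distributions on which linear prediction with nonnegative weights satisfies*

$$\mathcal T^\alpha=O(n^{-1/2}),\qquad \mathcal T^\beta=O(1/n),\qquad {\rm err}\ge1-O(n^{-1/2})$$

*with probability tending to one. This holds for all sufficiently small positive weight decay, and also for projected GD with a sufficiently small stepsize at all sufficiently large times. In particular, $\Gamma\equiv1$.*

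Together with Theorem 4.1, this shows that $\Gamma(\alpha,\beta)\to0$ if and only if $\ell$ attains its minimum.

In the example, memorization creates an enormous margin on one rare input. That margin is free when the input is correctly labeled, and ruinous when some of its copies are mislabeled. The learner thus detects noise without being designed to, a behavior that Teng et al. (Appendix E, Case 2) regard as artificial. Label smoothing charges for the margin, so the signal loss reveals it.

### 5.2. Comparison to Rademacher Complexity

Localized Rademacher bounds for bounded classes usually need only closure under shrinking. Without boundedness, that is not enough.

**Proposition 5.2** (Convexity is needed). *For every loss in Section 3.1, there are distributions and classes closed under multiplication by all real scalars on which empirical risk minimization has $\mathcal T^\alpha,\mathcal T^\beta\to0$ and ${\rm err}\to1$ in probability. For monotone losses, a small weight decay is added so that minimizers exist.*

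Both results are proved in Appendix E.

## 6. Conclusion

For convex learners with a coercive loss, the two versions of REF Complexity jointly form a distribution-free certificate, and we have determined its leading term exactly. With plain cross-entropy the certificate fails in general and holds under symmetry.

The results concern binary labels and are informative when the training loss is small. They do not explain the correlations observed for deep networks. We have not optimized $C_\tau$, determined $\Gamma$ away from the origin for coercive losses, or closed the logarithmic gap in Theorem 4.4.

# Appendix

For a coercive loss we assume $m=1$. This costs nothing, since replacing $\ell(u)$ by $\ell(mu)$ and $f$ by $f/m$ preserves $L$, $\nu$, the error, $K_\alpha$ and $K_\beta$.

## A. Proof of Theorem 4.1

Let $\rho(u)=uH'(u)-H(u)=H^*(H'(u))\ge0$, where $H^*$ is the convex conjugate. We use three facts:

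$$1-\ell(u)=\rho(u)-u\ell'(u),\qquad |H'(u)h|\le\rho(u)+H(h),\qquad H'(u)^2\le2M\rho(u).\tag{1}$$

The first is algebra, the second is the Fenchel–Young inequality, and the third follows from $H(h)\le Mh^2/2$. The core of the argument is the following proposition.

**Proposition A.1.** *Fix $\gamma\in(0,1/4]$, a class $\mathcal F$ and $\Pi:\mathcal F\to[0,\infty)$. With probability at least $1-\delta$ over $\mathcal D$, the following implication holds. Suppose that for each $\epsilon\in\{\pm1\}^n$ there are reals $u_i=u_i(\epsilon)$ and $v_\epsilon$ with*

$$\frac1n\sum_i\rho(u_i)\le v_\epsilon,\qquad -\frac1n\sum_i\ell'(u_i)\epsilon_if(x_i)\le\Pi(f)+v_\epsilon\quad\text{for all }f\in\mathcal F.\tag{2}$$

*Put $v=\mathbb E_\epsilon v_\epsilon$ and $\Delta=\big|\mathbb E_\epsilon\frac1n\sum_iH'(u_i)\epsilon_iy_i\big|$. Then every $f\in\mathcal F$, with $L_f=\mathcal L_n(f;\mathcal D)$, satisfies*

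$${\rm err}(f)\le\frac{2+C\gamma}a\big(\Pi(f)+\Delta\big)+C\gamma\sqrt{L_f}+C_\gamma\Big(v+L_f+\frac{\log(1/\delta)}n\Big).$$

*Proof of Theorem 4.1.* Take $\mathcal F=\{\Omega<\infty\}$ and $\Pi=\Omega$.

**The noise run.** Let $g$ be a minimizer for the labels $\epsilon$. Set $u_i=\epsilon_ig(x_i)$ and $v_\epsilon=1-\mathcal L_n(g;\mathcal D_{\rm noi})-\Omega(g)$. Since $v_\epsilon$ depends only on the optimal value and $\Omega\ge0$, we have $v\le\nu$. Optimality along the segment from $g$ to $f\in\mathcal F$ gives

$$-\frac1n\sum_i\ell'(u_i)\epsilon_if(x_i)\le\Omega(f)+Q,\qquad Q=-\frac1n\sum_iu_i\ell'(u_i)-\Omega(g).$$

Taking $f=0$ shows $Q\ge0$. By (1), $v_\epsilon=\frac1n\sum_i\rho(u_i)+Q$. This proves (2).

As $u\to0$, we have $|H'(u)|\sim\sqrt{2\ell''(0)\rho(u)}$. Away from zero, $\rho$ is bounded below, so (1) bounds $|H'|$ by a multiple of $\rho$. Thus $|H'|\le(1+\gamma)\sqrt{2\ell''(0)\rho}+C_\gamma\rho$ everywhere, and Jensen's inequality gives

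$$\Delta\le(1+\gamma)\sqrt{2\ell''(0)\nu}+C_\gamma\nu.\tag{3}$$

If $\Omega$ is symmetric, choose the minimizer $-g$ for the labels $-\epsilon$. Then $u_i(-\epsilon)=u_i(\epsilon)$, so $\Delta=0$.

**The signal run.** Let $\hat f=\mathcal A(\mathcal D)$ and $\hat u_i=y_i\hat f(x_i)$. The inequality $Q\ge0$ for the true labels reads

$$\Omega(\hat f)\le-\frac1n\sum_i\hat u_i\ell'(\hat u_i).\tag{4}$$

The function $-u\ell'(u)$ is nonpositive outside $[0,1]$, and is asymptotic to $\sqrt{2\ell''(1)\ell(u)}$ as $u\uparrow1$. It is therefore at most $(1+\gamma)\sqrt{2\ell''(1)\ell(u)}+C_\gamma\ell(u)$. Hence

$$\Omega(\hat f)\le(1+\gamma)\sqrt{2\ell''(1)L}+C_\gamma L.\tag{5}$$

Insert (3) and (5) into Proposition A.1, and take $\gamma$ small in terms of $\tau$. □

*Proof of Proposition A.1.* Write $h_i=1-y_if(x_i)$, $s_i=-\epsilon_iy_i$ and $w_i=1-H'(u_i)/a$. Given $\mathcal D$, the $s_i$ are independent uniform signs. Since $\epsilon_if(x_i)=s_i(h_i-1)$, condition (2) gives

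$$\sum_iw_is_ih_i\le\sum_iw_is_i+\frac na\big(\Pi(f)+v_\epsilon\big).\tag{6}$$

Moreover, $\mathbb E_\epsilon\sum_iw_is_i\le n\Delta/a$.

**Step 1: removing the weights.** Let $B_\epsilon=\{i:|w_i-1|>\gamma\}$. By (1) and (2), $|B_\epsilon|\le2Mnv_\epsilon/(a\gamma)^2$. Draw independent Bernoulli$(\gamma)$ variables $\xi_i$, and define

$$\Psi=\sup_{f\in\mathcal F}\Big[\sum_i\Big(s_ih_i-\gamma|h_i|-\frac{\xi_iH(h_i)}a\Big)-\frac{n\Pi(f)}a\Big].$$

Given $\epsilon$, with probability $\gamma^{|B_\epsilon|}$ we have $\xi_i=1$ for all $i\in B_\epsilon$. On this event the $i$-th summand is at most $w_is_ih_i+\rho(u_i)/a$. For $i\notin B_\epsilon$ this follows from $|w_i-1|\le\gamma$, and for $i\in B_\epsilon$ from Fenchel–Young. By (6), on this event $\Psi\le\sum_iw_is_i+2nv_\epsilon/a$. With the convention $e^{-\infty}=0$, Jensen's inequality over $\epsilon$ yields

$$-\log\mathbb E_{s,\xi}\,e^{-\gamma\Psi}\le\frac{\gamma n\Delta}a+C_\gamma nv.\tag{7}$$

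**Step 2: from signs to splits.** Take $\phi$ and $\zeta_i$ from Lemma A.3. By that lemma, applied conditionally on $\xi$, inequality (7) remains true when each $s_ih_i$ in $\Psi$ is replaced by $\zeta_i\phi(h_i)$.

Let $S=\{i:\zeta_i=1,\ \xi_i=0\}$. It contains each index independently with probability $q=(1-\gamma)(\frac12-\gamma)$. For $i\in S$, the new summand is

$$\phi(h_i)-\gamma|h_i|\ge(1-2\gamma)\mathbf 1\{h_i\ge1\}.$$

For $i\notin S$, it is at least $-\chi(h_i)$, where $\chi(h)=\phi(h)+\gamma|h|+H(h)/a$.

**Step 3: from splits to test error.** Apply Lemma A.2 with $\kappa=\gamma(1-2\gamma)$, $\psi(u)=\gamma\chi(1-u)$ and penalty $\gamma n\Pi/a$. By Step 2, the right side of (7) bounds $-\log\mathbb E_Se^{-\Phi_S}$. Since $q(1-e^{-2\kappa})\ge\gamma/(1+C\gamma)$, we obtain

$${\rm err}(f)\le(2+C\gamma)\Big(\frac{\Pi(f)+\Delta}a+\frac1n\sum_i\chi(h_i)\Big)+C_\gamma\Big(v+\frac{\log(1/\delta)}n\Big).$$

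By Jensen's inequality, it remains to show that

$$\chi(h)\le C\gamma\sqrt{\ell(1-h)}+C_\gamma\ell(1-h).$$

For $|h|\le\gamma$, use $\chi(h)\le2\gamma|h|+Ch^2$ and $h^2\le C\ell(1-h)$. For $|h|>\gamma$, convexity of $\ell$ gives $1+|h|\le C_\gamma\ell(1-h)$, and convexity of $H$ gives

$$H(h)\le H(1-h)+M|h|\le\ell(1-h)+C(1+|h|).$$

These two bounds prove the claim. □

**Lemma A.2** (Splitting). *Fix a class $\mathcal F$, nonnegative functions $\Pi$ on $\mathcal F$ and $\psi$ on $\mathbb R$, and $\kappa>0$. Let $S\subseteq[n]$ contain each index independently with probability $q$, and put*

$$\Phi_S=\sup_{f\in\mathcal F}\Big[\kappa\sum_{i\in S}\mathbf 1\{y_if(x_i)\le0\}-\sum_{i\notin S}\psi(y_if(x_i))-\Pi(f)\Big].$$

*With probability at least $1-\delta$ over $\mathcal D$, every $f\in\mathcal F$ satisfies*

$$q(1-e^{-2\kappa})\,n\,{\rm err}(f)\le2\Pi(f)+2\sum_i\psi(y_if(x_i))-2\log\mathbb E_Se^{-\Phi_S}+\log\frac1\delta.$$

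*Proof.* Let $b=1-e^{-2\kappa}$ and

$$V_S=\inf_{f\in\mathcal F}\,(1-b\,{\rm err}(f))^{|S|}\exp\Big(2\Pi(f)+2\sum_{i\notin S}\psi(y_if(x_i))\Big)>0.$$

Fix $S$ and condition on the samples outside $S$, which determine $V_S$. Bound $\Phi_S$ below by the value of one fixed $f$, integrate over the samples in $S$, and then optimize over $f$. This shows that the conditional mean of $e^{-2\Phi_S}$ is at most $V_S$.

By Markov's inequality, $\mathbb E_S[e^{-2\Phi_S}/V_S]\le1/\delta$ with probability at least $1-\delta$. On that event, Cauchy–Schwarz gives, for every $f$,

$$\delta\,(\mathbb E_Se^{-\Phi_S})^2\le\mathbb E_SV_S\le(1-qb\,{\rm err}(f))^n\exp\Big(2\Pi(f)+2\sum_i\psi(y_if(x_i))\Big).$$

Take logarithms. □

**Lemma A.3** (Lower-tail contraction). *Let $\gamma\in(0,1/4]$ and $\phi(h)=\max\{\gamma|h|,|h|-\gamma\}$. Let $s_i$ be independent uniform signs, and let $\zeta_i$ be independent signs with $\mathbb P(\zeta_i=1)=\frac12-\gamma$. For any real functions $F,h_1,\dots,h_n$ on a nonempty set,*

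$$\mathbb E\exp\Big(-\gamma\sup\Big[F+\sum_is_ih_i\Big]\Big)\le\mathbb E\exp\Big(-\gamma\sup\Big[F+\sum_i\zeta_i\phi(h_i)\Big]\Big).$$

*Proof.* Only finitely many suprema occur, so by approximation we may assume that the set is finite. By replacing one coordinate at a time, we may assume $n=1$.

Write $\max(F\pm h)=\mu\pm d$. Then $F\le\mu-|h-d|$ pointwise. Since $\phi$ is 1-Lipschitz, $\max(F\pm\phi(h))\le\mu\pm z$, where $z=\phi(d)$. It therefore suffices to show

$$\cosh\gamma d\le\cosh\gamma z+2\gamma\sinh\gamma z.$$

This is clear for $d=0$. Otherwise let $r=|d|-z\ge0$. We have $r\le\gamma$ and $r\le z/\gamma$, so $r^2\le z$. Therefore

$$\frac{\cosh\gamma d-\cosh\gamma z}{\sinh\gamma z}=\sinh\gamma r+\coth(\gamma z)(\cosh\gamma r-1)\le2\gamma r+\Big(1+\frac1{\gamma z}\Big)\gamma^2r^2\le3\gamma^2+\gamma\le2\gamma.$$

□

## B. Proof of Theorem 4.2

*Proof.* The upper bounds follow from Theorem 4.1 with $\delta=1/n$, letting $n\to\infty$, then $\alpha,\beta\to0$, then $\tau\to0$. The lower bound for $\Gamma_{\rm sym}$ is Lemma B.1. We now bound $\Gamma$ from below.

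**Construction.** Fix $k\in(1,2)$, and put

$$p_1=\frac{K_\alpha\sqrt\alpha}{k^3},\qquad p_2=\frac{K_\beta\sqrt\beta}{k^3},\qquad\lambda=\frac{k^2ap_2}2,\qquad z_0=\frac{k-1}{2k}.$$

Let $\mathcal X=\{o\}\cup X_1\cup X_2$, a disjoint union with $|X_1|=|X_2|=n^3$. Spread mass $p_j$ uniformly on $X_j$, and put the rest on $o$. Every label is $+1$.

For $z\ge0$ and $d\ge(z-z_0)_+$, call $f$ admissible for $(z,d)$ if

$$f(o)=z,\qquad z-kz\le f\le z\ \text{ on }X_1,\qquad z-kd\le f\le z\ \text{ on }X_2.$$

Let $\Omega(f)$ be the least $\lambda d$ over such pairs, and $\infty$ if there is none. The constraints are jointly convex, so $\Omega$ is convex. Also $\Omega(0)=0$. Below, $\alpha,\beta$ are small in terms of $k$, and $\sim$ refers to $\alpha,\beta\to0$.

**The signal run.** The objective is at least $\ell(\min\{z,1\})+\lambda(z-z_0)_+$. This is minimized at the point $z^*\in(\frac12,1)$ with $\ell'(z^*)=-\lambda$. The minimum is attained by taking $d=z^*-z_0$ and $f=z^*$ on the sample. Hence

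$$L=\ell(z^*)\sim\frac{\lambda^2}{2\ell''(1)}=\frac\beta{k^2}.$$

Let the learner choose the lowest admissible values on unseen inputs. These are $(1-k)z^*<0$ on $X_1$ and $(k-1)(\frac12-z^*)<0$ on $X_2$. The test error tends to $p_1+p_2$ as $n\to\infty$.

**The noise run.** With probability tending to one, the sampled points of $X_1\cup X_2$ are distinct. Minimizing the loss plus $\lambda d$ over admissible $f$ gives a convex function $F_n(z,d)$. In a fixed neighborhood of the origin, the best $f$ takes the top of its interval where $\epsilon_i=1$ and the bottom where $\epsilon_i=-1$. On that neighborhood, $F_n$ converges uniformly in probability to

$$F(z,d)=\tfrac12\big[\ell(z)+(1-p_1-p_2)\ell(-z)+p_1\ell((k-1)z)+p_2\ell(kd-z)\big]+\lambda d.$$

The function $F(\cdot,0)$ has slope $-kap_1/2$ at zero, and its second derivative tends to $\ell''(0)$ as $z,p_1\to0$. Its minimizer $z^\circ$ is thus $O(p_1)$, which is below $z_0$, and

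$$1-F(z^\circ,0)\sim\frac{(kap_1)^2}{8\ell''(0)}=\frac\alpha{k^4}.$$

Moreover, $\partial_dF(z^\circ,0)=\frac{kp_2}2\big(ka+\ell'(-z^\circ)\big)>0$. So $(z^\circ,0)$ is the strict minimizer of $F$ on the feasible set. By convexity, the minimizers of $F_n$ converge to it in probability, and the training loss converges to $F(z^\circ,0)$. That loss lies in $[0,1]$, so $\nu\to1-F(z^\circ,0)$ in probability.

Thus $\mathcal T^\alpha\le\alpha$ and $\mathcal T^\beta\le\beta$ with probability tending to one, and $\Gamma(\alpha,\beta)\ge p_1+p_2$. Since $k>1$ was arbitrary, the result follows. □

**Lemma B.1** (Symmetric examples). *For small $\alpha,\beta$, we have $\Gamma_{\rm sym}\ge c(\alpha+\sqrt\beta)$ for a coercive loss, and $\Gamma_{\rm sym}\ge c(\alpha+\beta)$ for cross-entropy.*

*Proof.* Use the distribution above with $p_1=0$ and small $p_2=p$, and take $\Omega(f)=\lambda\|f\|_\infty$. Let $\ell'(z^*)=-\lambda$. One minimizer for the true labels equals $z^*$ on the sample and $-z^*$ elsewhere. It has $L=\ell(z^*)$, and its error tends to $p$.

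First take $\lambda=2ap$. Then $L=O(p^2)$ for a coercive loss, and $L=O(p)$ for cross-entropy. Since $\ell(u)\ge1-au$, the noise objective is at least $1+\|f\|_\infty(\lambda-ap-o_{\mathbb P}(1))$. So the noise run returns $0$ with probability tending to one, and $\nu\to0$ in probability. This gives the term in $\beta$.

Next take $\lambda=1/n$, so that $L\to0$. Since $\ell(z)+\ell(-z)\ge2$, the copies of $o$ contribute at least $1-p-o_{\mathbb P}(1)$ to the noise loss. Hence $\nu\le p+o_{\mathbb P}(1)$, which gives the term in $\alpha$. □

## C. Proof of Corollary 4.3

*Proof.* Suppose $\eta M\|\hat\Sigma\|\le1$. For any labels, the training loss $\mathcal L(\theta)$ is convex and $(1/\eta)$-smooth. By Lemma 2.3 of Beck & Teboulle (2009), the iterates satisfy

$$\mathcal L(\theta_{j+1})\le\mathcal L(\theta)+\frac{\|\theta-\theta_j\|^2-\|\theta-\theta_{j+1}\|^2}{2\eta}\qquad\text{for all }\theta\in\Theta.$$

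Taking $\theta=\theta_j$ shows that the loss is nonincreasing and that $\sum_j\|\theta_{j+1}-\theta_j\|^2\le2\eta$. Hence $\|\theta_t\|^2\le2\eta t$. Summing with $\theta$ fixed gives $\mathcal L(\theta_t)\le\mathcal L(\theta)+\|\theta\|^2/(2\eta t)$.

Define $\Omega(f)=\min\{\|\theta\|^2/(2\eta t):\theta\in\Theta,\ f_\theta=f\}$. Then $\Omega(f_{\theta_t})\le1$. The argument for the noise run in Appendix A, applied to the exact minimizers for $\Omega$, gives (2). The last inequality of the previous paragraph shows $v\le\nu$, where $\nu$ is the fit to noise of $\mathcal A_t$. By (1), $\Delta\le\sqrt{2M\nu}$.

For $r\in(0,1]$ we have $\Omega(rf)\le r^2\Omega(f)$. Applying (2) to $rf$ shows that (2) also holds with $\Pi=r\Omega$ and with $v_\epsilon/r$ in place of $v_\epsilon$. Use Proposition A.1 with $\gamma=1/4$ for each $r=j/n$, $j\in[n]$, with failure probability $\delta2^{-j}$. Simultaneously for these $r$,

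$${\rm err}(f_{\theta_t})\le C\Big(r+\frac\nu r+\sqrt\nu+\sqrt L+\frac{\log(1/\delta)}n\Big).$$

Choose $j=\max\{1,\lceil n\sqrt\nu\rceil\}$. □

## D. Proof of Theorem 4.4

For $j\in[n]$, let $\mathcal F_j=\{\Omega\le j/n\}$ and $U_j=\{(y_if(x_i))_{i\in[n]}:f\in\mathcal F_j\}$. The set $U_j$ is symmetric and convex. Say that $U\subseteq\mathbb R^n$ *shatters* $I\subseteq[n]$ if, for each $s\in\{\pm1\}^I$, some $u\in U$ has $u_i\ge2$ where $s_i=1$ and $u_i\le0$ where $s_i=-1$.

*Proof.* The lower bound is Lemma B.1. For the upper bound, put $\sigma_j=\min\{1,\nu+j/n\}$. Lemmas D.1 and D.2 give a family $\mathcal B_j$ for $U_j$ with $\log|\mathcal B_j|\le Cn\sigma_j\log^3(e/\sigma_j)$.

Apply Lemma A.2 to each $\mathcal F_j$, with $\Pi=0$, $\kappa=1$, $q=1/4$, $\psi(u)=\mathbf 1\{u<2\}$ and failure probability $\delta2^{-j}$. Here

$$\Phi_S\le\max_{B\in\mathcal B_j}\big(|B\cap S|-|B\setminus S|\big).$$

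Since $e/4+3/(4e)<1$, we get $\mathbb E_Se^{\Phi_S}\le|\mathcal B_j|$. By Jensen's inequality, $\mathbb E_Se^{-\Phi_S}\ge1/|\mathcal B_j|$. Also $\psi\le\ell/\ell(2)$. So with probability at least $1-\delta$, for all $j$ and all $f\in\mathcal F_j$,

$${\rm err}(f)\le C\Big(\mathcal L_n(f;\mathcal D)+\sigma_j\log^3(e/\sigma_j)+\frac{\log(1/\delta)}n\Big).\tag{8}$$

Cross-entropy satisfies $|\ell'(u)|\le\min\{\ell(u),e^{-u}/\log2\}$. Thus $-u\ell'(u)\le R\,\ell(u)+Re^{-R}/\log2$ for every $R\ge1$. Inequality (4) did not use coercivity. With $R=\log(e/\Lambda)$, it gives $\Omega(\hat f)\le2\Lambda\log(e/\Lambda)$.

Comparison with $f=0$ gives $\Omega(\hat f)\le1$, so we may take $j=\max\{1,\lceil n\Omega(\hat f)\rceil\}$ in (8). Then $\sigma_j\le C\Lambda\log(e/\Lambda)$, and the theorem follows. □

**Lemma D.1** (Shattering forces a fit to noise). *If $U_j$ shatters a set $I$ of size $d$, then $d\le Cn\sigma_j\log(e/\sigma_j)$.*

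*Proof.* Since $n\sigma_j\ge1$, we may assume $d\ge2$. Put $k=\lfloor d/2\rfloor$. Let $u^s$ be half the difference of the witnesses for $s$ and $-s$. Then $u^s\in U_j$, $u^{-s}=-u^s$, and $s_iu_i^s\ge1$ on $I$. Let $V$ be the set of points of norm $\sqrt k$ in the convex hull of the $u^s$.

**Every $k\times n$ matrix $G$ has a kernel vector in $V$.** Define

$$F(z)=\sum_s\Big(\prod_{i\in I}\frac{1+s_iz_i}2\Big)u^s,\qquad z\in[-1,1]^I.$$

This map is odd and continuous, takes values in the hull, and has $|F(z)_i|\ge1$ whenever $|z_i|=1$.

Let $E\subseteq\mathbb R^I$ consist of the values of polynomials of degree at most $k$ at $d$ distinct points. It has dimension $k+1$, and each nonzero element has at least $d-k\ge k$ nonzero coordinates. By compactness there is an $R$ such that, for every unit vector $z\in E$, at least $k$ coordinates of $Rz$ have absolute value at least one.

Let ${\rm clip}$ truncate coordinates to $[-1,1]$. By the Borsuk–Ulam theorem, every odd continuous map from the $k$-sphere to $\mathbb R^k$ has a zero. Apply this to $z\mapsto GF({\rm clip}(Rz))$. We obtain a kernel vector of norm at least $\sqrt k$ in the hull. Shrinking it gives a point of $V$.

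**The set $V$ correlates with random signs.** Let $G$, $g\in\mathbb R^n$ and $g'\in\mathbb R^k$ have independent standard Gaussian entries. For a compact subset $V$ of the sphere of radius $\sqrt k$, the inequality of Gordon (1988) states

$$\mathbb E\min_{u\in V}\|Gu\|\ge\sqrt k\,\mathbb E\|g'\|-\mathbb E\max_{u\in V}\langle g,u\rangle.$$

The left side is zero and $\mathbb E\|g'\|\ge\sqrt{k/2}$. So $\mathbb E\max_V\langle g,u\rangle\ge k/\sqrt2$.

Let $\mathcal R=\mathbb E\max_V\langle\epsilon,u\rangle$. Split each $g_i$ according to whether $|g_i|\le b$, where $b=C\sqrt{\log(en/k)}\ge1$. The bounded part contributes at most $b\mathcal R$, by convexity in the magnitudes of its coordinates. For large $C$, the rest contributes at most $(kn\,\mathbb E g_1^2\mathbf 1\{|g_1|>b\})^{1/2}\le k/5$. Hence $\mathcal R\ge k/(2b)$.

**The learner fits noise.** Compare the noise run with the predictors $\lambda f$, where $f\in\mathcal F_j$ has its margin vector in $V$ and $\lambda=\min\{1,a/(2M)\}/b$. Since $H(u)\le Mu^2/2$ and $\Omega(\lambda f)\le j/n$,

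$$n\nu+j\ge a\lambda\mathcal R-\frac{M\lambda^2k}2\ge\frac{a\lambda k}{4b}\ge\frac{ck}{\log(en/k)}.$$

If $k\le n\sigma_j$, the lemma is immediate. Otherwise $\log(en/k)\le\log(e/\sigma_j)$, and it follows from this inequality. □

**Lemma D.2** (Disambiguation, from Alon et al. (2021)). *Suppose that a nonempty $U\subseteq\mathbb R^n$ shatters no set larger than $d$, where $1\le d\le n$. There is a family $\mathcal B$ of subsets of $[n]$, with $\log|\mathcal B|\le Cd\log^2(en/d)$, such that each $u\in U$ has some $B\in\mathcal B$ with $\{i:u_i\le0\}\subseteq B\subseteq\{i:u_i<2\}$.*

*Proof.* Let $N(W)$ count the sets shattered by $W$. For a coordinate $i$, put $W_+=\{u\in W:u_i\ge2\}$ and $W_-=\{u\in W:u_i\le0\}$. A set shattered by either part omits $i$. If both parts shatter $I$, then $W$ also shatters $I\cup\{i\}$. So $N(W)\ge N(W_+)+N(W_-)$.

Given $u$, start with $W=U$ and scan $i=1,\dots,n$. Guess the sign whose part has the larger count, breaking ties toward $+$. If $u$ lies in the opposite part, flip the guess and replace $W$ by that part. Let $B$ be the set of coordinates whose final sign is $-$. It has the required inclusions.

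Each flip at least halves $N(W)$, which stays at least one. So there are at most $\log_2N(U)\le d\log_2(en/d)$ flips. Their positions determine $B$, and counting the possible sets of positions gives the bound. □

## E. Proofs of Theorem 5.1 and Proposition 5.2

For a predictor $f$, call $1-\ell(\epsilon_if(x_i))$ its *gain* on sample $i$. The gain is at most $\min\{1,a\epsilon_if(x_i)\}$.

*Proof of Theorem 5.1.* Work in $\mathbb R^J$ with $J=n^3$. With probability $n^{-1/2}$ the input is the all-ones vector $\mathbf 1$. Otherwise it is $e_j-\mathbf 1/(2n)$, with $j$ uniform in $[J]$. Every label is $+1$. For weights $w\ge0$ with sum $W$, the predictions are $W$ and $w_j-W/(2n)$ respectively.

With probability tending to one, the sampled indices are distinct and the number $n_0$ of copies of $\mathbf 1$ lies in $[\sqrt n/2,2\sqrt n]$. We work on this event.

**The noise run.** The inputs other than $\mathbf 1$ have total gain at most $3aW/2$. A copy of $\mathbf 1$ gains at most $1$ if labeled $+1$, and at most $-aW$ if labeled $-1$. If at least two copies are labeled $-1$, the total gain is thus at most $n_0$, for every $w\ge0$. Hence

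$$\nu\le n_0/n+(n_0+1)2^{-n_0}=O(n^{-1/2}).$$

**The signal run.** Giving weight $R$ to each sampled index, and zero to the others, makes every training margin at least $R/2$. Choose $R$ with $\ell(R/2)\le1/(2n)$. With sufficiently small weight decay, the optimal objective is at most $1/n$. By the comparison inequality in Appendix C, the loss of projected GD is also at most $1/n$ at all large times. In both cases $L\le1/n$, and so $W>0$.

All unsampled coordinates have equal weight, by uniqueness of the minimizer or by symmetry of the iterates. That weight is at most $W/(J-n)<W/(2n)$. Every unsampled index is therefore misclassified, and the error is at least $(1-n^{-1/2})(1-n^{-2})$. □

*Proof of Proposition 5.2.* For a monotone loss, use the same distribution and allow both $w\ge0$ and $w\le0$. The bound on the total gain holds for both signs once each label occurs on at least two copies of $\mathbf 1$. On the true labels, any $w\le0$ has loss at least $n_0/n>1/n$. So the minimizer is unchanged.

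For a coercive loss, take the uniform distribution on $[n^3]$ with all labels $+1$. For each set $I$ of at most $n$ inputs, let $f_I=1$ on $I$ and $f_I(j)=-n^{2j}$ for $j\notin I$. The class consists of all real multiples of these functions. On the true labels, return $f_I$ with $I$ the set of sampled inputs. It has $L=0$ and error at least $1-n^{-2}$.

With probability tending to one the sampled inputs are distinct. Let $\lambda f_I$ be the output on random labels. If $I$ contains the sample, this predictor is constant on the sample. Then $\ell(z)+\ell(-z)\ge2$ bounds its total gain by $|\sum_i\epsilon_i|$.

Otherwise let $j$ be the largest sampled input outside $I$. The total loss is at most $n$, and $\ell$ grows at least linearly in both directions, so $|\lambda|n^{2j}\le Cn$. Every other prediction on the sample then has absolute value at most $C/n$, and the total gain is at most $1+aC$. Averaging over $\epsilon$ gives $\nu=O(n^{-1/2})$. □
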